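# Uniformly Exact Conditional Sampling in Diffusion Models: Sharp Particle Counts at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo can condition a diffusion model without retraining it. Wu et al. proved that their Twisted Diffusion Sampler (TDS) converges as the number of particles $K$ grows, for a fixed problem with bounded twisting ratios. That theorem excludes inpainting and does not say how $K$ must grow as the observation noise $\varepsilon$ and the step size shrink. We answer this question for linear observations and Lipschitz score networks through one explicit number, the *mismatch* $\Gamma$. TDS can recover the posterior and the evidence uniformly over a family of problems if and only if $\Gamma$ is bounded on that family. Every unbiased resampling rule needs $K\gg\Gamma$. On fine grids with twist scale below 2, a deterministic schedule attains this threshold. The standard inpainting twist therefore needs a number of particles that is independent of the noise level and the number of steps. Any other twist scale in $(0,2)$ needs order $\log(1/\varepsilon)$ particles.

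## 1 Introduction

Many conditional sampling problems involve nearly exact observations. In inpainting, some coordinates of the sample are prescribed. In a linear inverse problem, a projection is measured with small noise. An unconditional sample rarely meets such a requirement: if $m$ observed coordinates have a bounded density, they fall within $\sqrt\varepsilon$ of their target with probability $O(\varepsilon^{m/2})$.

The Twisted Diffusion Sampler of Wu, Trippe, Naesseth, Blei and Cunningham [1] steers particles toward the observation and corrects the steering by weighting and resampling. Its main theorem gives almost sure convergence as $K\to\infty$. It assumes bounded twisting ratios, bounded guidance, and proposal variances strictly larger than those of the model. The Gaussian twisting functions used for inpainting violate the first two assumptions.

For a fixed problem, consistency without boundedness follows from general theory [7], and recent work gives finite-sample bounds [2–5]. These results do not determine the cost of making the observation exact. In that limit the twisting functions become singular, and errors accumulate over an unbounded number of noise scales.

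Our contributions are as follows. (i) We bound the error of TDS uniformly in the noise level, including zero noise, and in the time grid. The network must be regular but need not be accurate. (ii) We prove a lower bound for every problem in our class and every unbiased resampling rule, and it matches the upper bound for moderate twist scales. (iii) For networks that differ from a Gaussian score by a bounded residual, we obtain the parametric rate with constants free of the ambient dimension. This last result contains the theorem of [1] as a special case.

## 2 Background: Diffusion models and the twisted diffusion sampler

**Diffusion models.** Fix step variances $\delta_1,\dots,\delta_T>0$ and put $t_n=\delta_1+\dots+\delta_n$. The model $P$ is the Markov chain on $\mathbb R^d$ given by
$$x^T\sim\mathcal N(0,t_TI),\qquad p_\theta(x^{n-1}\mid x^n)=\mathcal N\big(x^{n-1};\,x^n+\delta_ns_n(x^n),\,\delta_nI\big).$$
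Here $s_n$ is the score network, and $\hat x_n(x)=x+t_ns_n(x)$ is its denoiser.

**Conditioning.** The likelihood is $\ell_0(x^0)\,\mathcal N(y;Ax^0,\varepsilon I)$, where $A\in\mathbb R^{m\times d}$ and $\ell_0$ is a bounded factor such as a classifier. When $m=0$ all Gaussian factors in $y$ equal one. Gaussian conditioning defines a kernel $Q_1$ by
$$p_\theta(x^0\mid x^1)\,\mathcal N(y;Ax^0,\varepsilon I)\,dx^0=h_1(x^1)\,Q_1(dx^0\mid x^1),$$
where $h_1(x)=\mathcal N(y;A\hat x_1(x),\varepsilon I+\delta_1AA^\top)$. The right side also makes sense at $\varepsilon=0$, where it imposes $Ax^0=y$. We write $Z$ for the evidence and $\pi$ for the posterior law of the path.

**TDS.** The twisting functions, proposals and incremental weights are
$$g_n(x)=\ell_n(x)\,\mathcal N\big(y;A\hat x_n(x),V_n\big),$$
$$r_n(\cdot\mid x)=\mathcal N\big(x+\delta_n[s_n(x)+\nabla\log g_n(x)],\,(1+\eta_n)\delta_nI\big),$$
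$$w_n=\frac{p_\theta(x^{n-1}\mid x^n)\,g_{n-1}(x^{n-1})}{r_n(x^{n-1}\mid x^n)\,g_n(x^n)}.$$
If $m=0$, we set $g_0=\ell_0$. If $m\ge1$, the last step uses $r_1=Q_1$ and $w_1=\ell_0(x^0)h_1(x^1)/g_1(x^1)$. For inpainting this is the exact final step of [1, Appendix A.4].

Particle $k$ starts from $\mathcal N(0,t_TI)$ with weight $W_k=g_T(x_k^T)/K$, and each move multiplies its weight by $w_n$. The outputs are
$$\hat Z=\sum_kW_k,\qquad \mathbb P_K=\hat Z^{-1}\sum_kW_k\delta_{x_k^0}.$$

**Resampling.** A *schedule* is a sequence $T=n_1>\dots>n_R>n_{R+1}=0$. At $n_1,\dots,n_R$ we resample multinomially and reset all weights to their average. The steps $I_j=\{n_{j+1}+1,\dots,n_j\}$ form a *block*. Algorithm 1 of [1] has $R=T$.

More generally, an *unbiased rule* may replace the population before any move by at most $K$ particles with nonnegative weights. It must preserve $\sum_kW_k\delta_{x_k}$ in conditional expectation. This includes systematic resampling and effective sample size triggers.

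## 3 The number of particles that TDS needs

### 3.1 The mismatch

Suppose for a moment that $s_n(x)=-\Lambda(I+t_nΛ)^{-1}x$, the score of a Gaussian with precision $\Lambda$. The linear observation given $x^n$ would then have mean $A_nx^n$ and covariance $S_n$, where
$$A_n=A(I+t_n\Lambda)^{-1},\qquad S_n=\varepsilon I+\sum_{i\le n}\delta_iA_{i-1}A_{i-1}^\top .$$
For a general Lipschitz network we take $\Lambda=0$, so that $S_n=\varepsilon I+t_nAA^\top$.

Put $E_n=S_n^{1/2}V_n^{-1}S_n^{1/2}-I$. Let $e_n^+$ and $e_n^-$ be the operator norms of its positive and negative parts, and let $e_n=e_n^++e_n^-$. A *twist scale* $\gamma$ means $V_n=S_n/\gamma$, which gives $e_n=|\gamma-1|$. With $a_n=\varepsilon+t_n$ and $\tau_n=\delta_n/a_n$, define
$$\Gamma=\sum_{n=1}^T\Gamma_n,\qquad \Gamma_n=\tau_ne_n^2+\tau_n^2+d\,\eta_n^2 .$$
When $m=0$ we set $\tau_n=e_n=0$. The three terms measure miscalibrated guidance, the variance reduction that the proposal ignores, and variance inflation.

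### 3.2 Uniform asymptotic exactness

We now let the whole problem vary with $K$. We call TDS *exact* along such a sequence if $\mathbb P_K\varphi-\pi\varphi\to0$ and $\hat Z/Z\to1$ in probability, for all uniformly bounded test functions $\varphi$ of $x^0$.

**Theorem 1 (Informal).** *Suppose the networks are uniformly Lipschitz and the remaining regularity constants stay bounded.*

1. *If TDS is exact under some unbiased rule, then $\Gamma=o(K)$.*
2. *Conversely, $\Gamma=o(K)$ suffices if $\eta_n=0$, $e_n\le\bar e<1$, and each $\tau_ne_n^2$ is below a small constant. The schedule is explicit and has $R=O(1+\Gamma)$.*
3. *Without these extra conditions, $\Gamma\le K^c$ suffices for a constant $c>0$.*

*In particular, convergence can be made uniform over a family of problems exactly when $\Gamma$ is bounded on it.*

Appendix A gives the full statements. For the upper bound we compare the posterior with a Gaussian bridge and show that a block of small mismatch has bounded weight moments, however many steps or noise scales it spans. For the lower bound we show that the moves themselves reduce $\mathbb E(\hat Z/Z)^{1/2}$. By concavity, resampling cannot undo this loss.

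## 4 Related work

**Error bounds for guided SMC.** Strasman et al. [2] bound particle error and model error together, assuming bounded potentials and a dissipative score. Li, Qu and Liu [3] prove a $K^{-1/2}$ bound on a fixed grid. Their constant involves the supremum and infimum of the ratio between exact and approximate twists, and it is infinite for Gaussian twists of unequal variance. Golowich et al. [4] and Zhu and Lu [5] give upper bounds under assumptions on the accuracy of the twist, and worst-case lower bounds. We derive the required accuracy from regularity, uniformly in $\varepsilon$, and our lower bound holds problem by problem.

**Frequency of resampling.** Zhu et al. [6] show that multinomial resampling at every step can cause bias of order $T/K$. Fan et al. [13] note, through an asymptotic variance bound, that resampling in blocks can replace exponential dependence on a path divergence by linear dependence. Our finite-$K$ bounds establish such a linear law for TDS.

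**Diffusion bridges.** The comparison with a Gaussian bridge comes from Delyon and Hu [8] and from guided proposals [9, 10]. In that literature, absolute continuity rests on matching diffusion coefficients at the endpoint. Boundedness of $\Gamma$ is a quantitative discrete analogue. Stramer and Yan [11] analyze a calibrated bridge importance sampler on fine grids, and Del Moral and Murray [12] use intermediate resampling for informative observations. We know of no earlier result that determines the number of particles needed when the matching fails.

**Proof techniques.** The martingale decomposition of the particle error is standard [14]. The square-root functional in the lower bound goes back to Kakutani [15]. Expressing variance through ancestral families follows Chan and Lai [16].

## 5 Case study: inpainting and linear inverse problems

Take a uniform grid with step $\delta$, a Lipschitz network, and $\eta_n=0$ unless stated otherwise.

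**The calibrated twist.** Let $V_n=\varepsilon I+t_nAA^\top$. For a coordinate mask and $\varepsilon=0$, this is the inpainting twist of [1]. Then $\Gamma\le\sum_n n^{-2}<2$, so one number of particles achieves a given accuracy for all $T$ and all $\varepsilon$.

**Other twist scales.** Let $V_n=S_n/\gamma$, and let $\varepsilon\to0$ and $\delta/\varepsilon\to0$. Then
$$\Gamma=(\gamma-1)^2\log(1/\varepsilon)+O(1).$$
For $\gamma\in(0,2)\setminus\{1\}$, exactness is attainable if and only if $K/\log(1/\varepsilon)\to\infty$. For $\gamma\ge2$, Theorem 2 shows that $K\ge\log^b(1/\varepsilon)$ suffices for any $b>\gamma-1$. Above $\gamma=2$ the parametric rate can fail (Proposition 4).

**Inflated variances.** The theorem of [1] requires $\eta_n>0$. A constant inflation $\eta$ adds $d\eta^2T$ to $\Gamma$, so it forces $K\gg T$ under every unbiased rule.

**Gaussian mixtures.** Consider the exact score of a mixture with common covariance $\Lambda^{-1}$ and bounded means. The calibrated twist has $V_n\succeq S_n$ and $e_n\le\min(1-c,Ct_n)$, so $\Gamma\le C$. On all sufficiently fine grids, Theorem 2 gives mean squared error and total variation error at most $C/K$. The constant does not depend on $T$, $\varepsilon$ or $d$.

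## 6 Discussion

The cost of TDS near an exact observation is governed by the calibration of its twisting covariance, which can be checked before sampling.

The results have limits. Our constants can grow quickly with the number of observations and the Lipschitz constant. Scores with Lipschitz constant of order $1/t$, as for data on a manifold, are not covered when $m\ge1$. For twist scales of 2 or more, the upper and lower particle counts do not match. Finally, the finite-$K$ lower bound concerns the evidence. For $\mathbb P_K$ alone we prove a matching lower bound only on the asymptotic variance, in a Gaussian example.

# Appendix

## A Assumptions and full theorem statements

Fix $L\ge1$ and $\alpha\in(0,1/2]$. We assume (a), (b), and one of (c) and (c′).

**(a)** $m,|y|,\varepsilon\le L$; $\;L^{-1}\le t_T\le L$; $\;L^{-1}I\preceq AA^\top\preceq LI$; $\;0<\ell_0\le L$; and $Z\ge L^{-1}$.

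**(b)** For $n\ge1$: $L^{-1}\le\ell_n\le L$; $\;|\nabla\log\ell_n|\le L$; $\;L^{-1}a_nI\preceq V_n\preceq La_nI$; $\;\eta_n\ge0$; and $d\eta_n^2\le L$. If $m\ge1$, then also $a_n\le La_{n-1}$ for $n\ge2$.

**(c)** *Lipschitz network.* $d\le L$, $|s_n(0)|\le L$ and $\|\nabla s_n\|\le L$. Here we set $\Lambda=0$, $b_n=s_n$ and $\alpha=1/2$.

**(c′)** *Bounded residual.* $s_n(x)=-\Lambda(I+t_n\Lambda)^{-1}x+b_n(x)$ with $0\preceq\Lambda\preceq LI$, and
$$|Ab_n|,\ |A_{n-1}b_n|\le Lt_n^{\alpha-1/2},\qquad\|\nabla(Ab_n)\|\le Lt_n^{\alpha-1}.$$

Assumption (c′) does not restrict $d$. It is empty when $m=0$, and we always treat that case under (c′). Positive constants $c,C$ depend only on $L$ and $\alpha$ unless stated otherwise.

Put $\omega_n=\delta_nt_n^{\alpha-1}$, so that $\sum_{i\le n}\omega_i\le t_n^\alpha/\alpha$. Give step $n$ the cost $\Gamma_n+\omega_n$. In a *$\chi$-schedule*, each block is a single step or has total cost at most $\chi$. The *greedy* $\chi$-schedule makes each successive block as long as possible. Any two of its consecutive blocks cost more than $\chi$ together, so $R\le C(1+\Gamma)/\chi$ for $\chi\le1$. Define
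$$\mathrm{err}=\sup_{|\varphi|\le1}\mathbb E|\mathbb P_K\varphi-\pi\varphi|+\mathbb E|\hat Z/Z-1|,\qquad \mathcal H=\mathbb E\Big(\sqrt{\hat Z/Z}-1\Big)^2\le\mathrm{err}.$$

**Theorem 2 (Upper bounds).**

1. *There is $p_0\in(1,2]$, depending only on $L$ and $\alpha$, such that every $1$-schedule has*
$$\mathrm{err}\le C(RK^{1-p_0})^{1/p_0}.$$

*Now fix $p>1$ and $\bar e$ with $(p-1)\bar e<1$, and suppose $e_n\le\bar e$ for all $n$. There is $\chi\in(0,1]$ such that the following hold. Here $\chi$ and the constants may also depend on $p$ and $\bar e$.*

2. *Suppose $p\le2$, $\eta_n\equiv0$, and $\tau_ne_n^2\le\chi$ for $n\ge2$. Then the greedy $\chi$-schedule has*
$$\mathrm{err}\le C\big((1+\Gamma)K^{1-p}\big)^{1/p}+CK^{-c}.$$

3. *Suppose $p\ge2$ and (c′) holds. If $m\ge1$, suppose also that $\tau_ne_n^2+\omega_n\le\chi$ for $n\ge2$. Then every $\chi$-schedule satisfies, for $|\varphi|\le1$,*
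$$\|\mathbb P_K\varphi-\pi\varphi\|_{L^p}\le C\sqrt{R/K},\qquad|\mathbb E\,\mathbb P_K\varphi-\pi\varphi|\le CR/K,\qquad\mathcal H\le CR/K.$$

The middle inequality in part 3 bounds the total variation error of a draw from $\mathbb P_K$.

**Theorem 3 (Lower bound).** *For every problem satisfying the assumptions, every $K$ and every unbiased rule,*
$$\mathcal H\ge c\min\{1,(\Gamma-C)/K\}.$$

**Proposition 4.** *Let $s_n=0$, $\ell_n=1$ and $\eta_n=0$ for all $n$. Suppose the last column of $A$ vanishes, and let $\varphi(x)=\operatorname{sign}x_d$. Every schedule satisfies*
$$\liminf_{K\to\infty}K\,\mathbb E(\mathbb P_K\varphi-\pi\varphi)^2\ge c(R+\Gamma).$$
*The limit is infinite if $A=(1,0,\dots,0)$ and, at some resampling time $n$, $V_n=a_n/\gamma$ with $\gamma>2+a_n/t_T$.*

Theorem 1 follows from Theorem 3 and parts 1 and 2 of Theorem 2, with $p=2$. Since $\hat Z/Z$ is nonnegative with mean one, its convergence to one in probability is equivalent to convergence in $L^1$.

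**Recovering the original theorem.** In [1, Theorem 2], the ratios $g_{n-1}(x)/g_n(x')$ are bounded in $(x,x')$. Fixing either argument shows that each $g_n$ is bounded above, and bounded away from zero for $n\ge1$. With the gradient bound assumed there, our assumptions hold for $m=0$, $\ell_n=g_n$ and some $L$. Part 3 with $p=4$ and $R=T$, followed by the Borel–Cantelli lemma, gives almost sure convergence on each measurable set. Equal proposal and model variances are now allowed.

**Results used below.** For martingale differences $Y_i$, we use [17, 18]
$$\Big\|\sum Y_i\Big\|_p^p\le2\sum\|Y_i\|_p^p\quad(1\le p\le2),\qquad\Big\|\sum Y_i\Big\|_p^2\le C_p\sum\|Y_i\|_p^2\quad(p\ge2).\tag{1}$$
For positive definite $\Sigma_1,\Sigma_2$, let $\mu_i$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Then [19, Theorem 1.1]
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\Big\{1,\Big(\sum\mu_i^2\Big)^{1/2}\Big\}.\tag{2}$$
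Finally, induction over the steps shows that every unbiased rule satisfies
$$\mathbb E\sum_kW_kG(x_k^n)=\mathbb E_P[g_n(x^n)G(x^n)]\qquad(G\ge0,\ n\ge1).\tag{3}$$

## B Comparison with a Gaussian bridge

Let $\bar\pi$ and $\bar Z$ be the posterior and evidence when $\ell_0$ is replaced by $1$. Let $h_n(x)$ be the corresponding likelihood of $y$ given $x^n=x$. For $n\ge1$ put $f_n(x)=\mathcal N(y;A_nx,S_n)$ and
$$z_n=S_n^{-1/2}(A_nx^n-y),\qquad B_n=\sqrt{\delta_n}\,S_n^{-1/2}A_{n-1},$$
$$u_n=\delta_nS_n^{-1/2}A_{n-1}b_n(x^n),\qquad v_n=t_nS_n^{-1/2}Ab_n(x^n).$$

The matrices $S_n/a_n$, $A_nA_n^\top$ and $I+E_n$ have eigenvalues in $[c,C]$. Also $\Gamma_n\le C$ and $\|A_n-A_{n-1}\|\le C\delta_n$. Set $X=1+\max_{n\ge1}|x^n|$ under (c), and $X=1$ under (c′). In both cases,
$$|u_n|\le C\omega_nX,\qquad|u_n|^2\le C\tau_n\omega_nX^2,\qquad|v_n|\le Ct_n^\alpha X.\tag{4}$$

Define $\xi_n$ by $x^{n-1}=x^n+\delta_ns_n(x^n)+\sqrt{\delta_n}\,\xi_n$. Then
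$$A_{n-1}x^{n-1}-y=S_n^{1/2}(z_n+u_n+B_n\xi_n).$$
Gaussian conditioning therefore gives
$$p_\theta(dx^{n-1}\mid x^n)f_{n-1}(x^{n-1})=f_n(x^n)\,J_n\,Q_n(dx^{n-1}\mid x^n),\qquad J_n=e^{-u_n\cdot z_n-|u_n|^2/2}.\tag{5}$$
For $n=1$ this is the identity defining $Q_1$ in Section 2. Under $Q_n$,
$$\xi_n=-B_n^\top(z_n+u_n)+\xi_n',\qquad\xi_n'\sim\mathcal N(0,I-B_n^\top B_n),\tag{6}$$
with $\xi'_n$ independent of the past.

Let $Q$ be the chain with these kernels and initial density $\mathcal N(x;0,t_TI)f_T(x)/Z^Q$. Its normalizer $Z^Q$ lies in $[c,C]$. Under $Q$, the vector $z_T$ is Gaussian with bounded mean and covariance between $cI$ and $I$. Telescoping (5) yields
$$\frac{h_n}{f_n}=\mathbb E_Q\Big[\prod_{i\le n}J_i\,\Big|\,x^n\Big],\qquad D:=\frac{d\bar\pi}{dQ}=\frac{Z^Q}{\bar Z}\prod_{i\le T}J_i.\tag{7}$$

Put $O_{i,n}=S_i^{1/2}S_n^{-1/2}$ for $1\le i\le n$, and $O_n=O_{n-1,n}$. Then $\|O_{i,n}\|\le\min\{1,C\sqrt{a_i/a_n}\}$ and $O_n^\top O_n=I-B_nB_n^\top$. For $n\ge2$, assumption (b) places the eigenvalues of $B_nB_n^\top$ in $[c\tau_n,\min(C\tau_n,1-c)]$. From (6),
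$$z_{n-1}=O_n(z_n+u_n)+\zeta_n,\qquad\zeta_n\sim\mathcal N(0,I-O_nO_n^\top).\tag{8}$$
Iterating gives
$$z_i=O_{i,n}z_n+G_{i,n}+\sum_{i<l\le n}O_{i,l}u_l.\tag{9}$$
Under $Q$, the vector $G_{i,n}$ is centered Gaussian, has covariance at most $I$, and is independent of $x^{n:T}$.

Write $H_n=\sum_{i\le n}|\log J_i|$ and $Z_n=\mathbb E_P\,g_n(x^n)$.

**Lemma 5.** *For all $n\ge1$,*
$$\mathbb E_Qe^{c(X^2+|z_n|^2)}\le C,\qquad\mathbb E_QD^{1+c}\le C,\qquad c\le\bar Z\le C,\qquad Z_n\le C.$$
*Under (c′), also $\mathbb E_QD^k\le C_k$ for every $k>0$, and $\mathbb E_Qe^{(1-\kappa)|z_n|^2/2}\le C_\kappa$ for every $\kappa>0$.*

*Proof.* Assumption (a) gives $\bar Z\ge Z/L\ge c$.

Under (c′), equations (4) and (9) write each $z_n$ as a centered Gaussian of covariance at most $I$ plus a bounded vector. Since $H_T\le C\sum_n\omega_n(1+|z_n|)$, Jensen's inequality bounds every exponential moment of $H_T$. With (7), this proves all claims except the one on $Z_n$.

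Under (c), fix $n$. For $1\le i\le n$ put $Y_i=1+|x^i|+|z_i-G_{i,n}|$, and let
$$\Theta_n=\max_{i\le n}\Big|\sum_{i<l\le n}\sqrt{\delta_l}\,\xi_l'\Big|+\frac{\sum_{l\le n}\omega_l|G_{l,n}|}{\sum_{l\le n}\omega_l}.$$
Under $Q$, $\Theta_n$ is independent of $x^{n:T}$. Lévy's maximal inequality and Jensen's inequality give $\mathbb E_Qe^{c\Theta_n^2}\le C$.

We have $\sqrt{\delta_l}\|B_l\|\le C\omega_l$ and $|u_l|+\delta_l|s_l(x^l)|\le C\omega_l(1+|x^l|)$. So (6) and (9) imply
$$Y_i\le Y_n+C\Theta_n+C\sum_{i<l\le n}\omega_lY_l.$$
The discrete Grönwall inequality now gives
$$\max_{i\le n}Y_i\le C(Y_n+\Theta_n),\qquad H_n\le C\sum_{i\le n}\omega_iY_i(Y_i+|G_{i,n}|)\le C\sqrt{t_n}\,(Y_n+\Theta_n)^2.\tag{10}$$
Taking $n=T$ proves the first claim. The same Grönwall argument under $P$ gives $\mathbb E_Pe^{cX^2}\le C$.

Next we show that $\bar Z\,\mathbb E_{\bar\pi}e^{\kappa H_T}\le C$ for some constant $\kappa\in(0,1]$. By (7), this bounds both $\bar Z$ and $\mathbb E_QD^{1+\kappa}=\mathbb E_{\bar\pi}D^\kappa$. Take a small $t_*<1/L$, and let $n$ be the largest index with $t_n\le t_*$. If $n\ge1$, then (5) gives
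$$\bar Z\,\mathbb E_{\bar\pi}e^{\kappa H_T}\le\mathbb E_P\Big[e^{\kappa(H_T-H_n)}f_n(x^n)\,\mathbb E_Q(e^{2H_n}\mid x^n)\Big].$$
We bound the three factors.

- By (10), for small $t_*$ the conditional expectation is at most $C\exp\{C\sqrt{t_*}(X^2+|z_n|^2)\}$, with $C$ independent of $t_*$.
- By (b), $a_n\ge t_*/L$. Hence $f_n\le C(t_*)e^{-|z_n|^2/2}$.
- For $i>n$ we have $|z_i|\le C(t_*)X$. Hence $H_T-H_n\le C(t_*)X^2$.

Choose first $t_*$ and then $\kappa$ small enough. The terms in $z_n$ are then absorbed by $f_n$, and the remaining exponential of $X^2$ has bounded $P$-expectation. If instead $t_1>t_*$, the bound follows directly from $h_1\le C$ and $H_T\le CX^2$.

Finally, under either assumption,
$$g_n\le C\,\mathcal N(y;A\hat x_n,La_nI+t_nAA^\top).$$
The $P$-expectation of this Gaussian density is the value of $\bar Z$ for another problem, in which steps $1,\dots,n$ are merged into one step with network $s_n$ and the noise level is $La_n$. That problem satisfies the hypotheses used for the upper bound on $\bar Z$, with a larger constant in place of $L$. That bound did not use $Z\ge L^{-1}$. Hence $Z_n\le C$. ∎

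Let $\lambda_n=dQ_n/dr_n$, and note that $\lambda_1=1$ when $m\ge1$. Let $\Delta_n$ be the mean of $\xi_n$ under $Q_n$ minus its mean under $r_n$.

**Lemma 6.** *For $n\ge2$, and also for $n=1$ when $m=0$,*
$$|\Delta_n-B_n^\top E_nz_n|\le C\sqrt{\omega_n}\,(X+|z_n|),\tag{11}$$
$$\log\mathbb E_Q[\lambda_n^k\mid x^n]\le Ck(1+k)(|\Delta_n|^2+\Gamma_n)\qquad(k>0),\tag{12}$$
$$\mathrm{TV}(Q_n,r_n)\ge c\min\{1,|\Delta_n|+\tau_n+\sqrt d\,\eta_n\}.\tag{13}$$

*Proof.* Differentiating $g_n$ and using (6) shows that $\Delta_n-B_n^\top E_nz_n$ equals
$$B_n^\top[(I+E_n)v_n-u_n]-\sqrt{\delta_n}\,\nabla\log\ell_n+\sqrt{\delta_n}\,[A_n-A_{n-1}+t_n\nabla(Ab_n)]^\top S_n^{-1/2}(I+E_n)(z_n+v_n).$$
Its norm is at most $C\sqrt{\tau_n}\,t_n^\alpha(X+|z_n|)+L\sqrt{\delta_n}$, which gives (11).

Let $\mu_i$ be the eigenvalues of $(\eta_nI+B_n^\top B_n)/(1+\eta_n)$. They lie in $[0,1-c]$, and $\sum\mu_i^2$ is within constant factors of $\tau_n^2+d\eta_n^2$. Gaussian integration evaluates the left side of (12) as
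$$\frac{k(1+k)}2\Delta_n^\top\big[(1+\eta_n+k\eta_n)I+kB_n^\top B_n\big]^{-1}\Delta_n-\frac12\sum_i\big[k\log(1-\mu_i)+\log(1+k\mu_i)\big].$$
Now use $-\log(1-\mu)\le\mu+\mu^2/(1-\mu)$ and $\log(1+k\mu)\ge k\mu-k^2\mu^2/2$.

For (13), take the half-space normal to $\Delta_n$ whose boundary contains the $Q_n$-mean. It shows that $\mathrm{TV}\ge c\min(1,|\Delta_n|)$. Passing to the difference of two independent draws removes the means and at most doubles total variation. So (2) also gives $\mathrm{TV}\ge c\min(1,\tau_n+\sqrt d\,\eta_n)$. ∎

## C Weight moments on a block

Put $\psi_n=h_n/g_n$ for $n\ge1$, and $\psi_0=1$. For a block $I=\{n'+1,\dots,n\}$, let $\rho_I=\prod_{i\in I}d\bar\pi_i/dr_i$, where $\bar\pi_i$ are the transition kernels of $\bar\pi$. We say that $I$ has *order $p$* if there are $\beta\ge1$ and $\beta'>0$ with
$$\frac1\beta+\frac1{\beta'}=\frac1{p-1},\qquad\mathbb E_{\bar\pi}\psi_n^{-\beta}+\mathbb E_{\bar\pi}(\psi_n\rho_I)^{\beta'}\le C.\tag{14}$$
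Let $\chi_I=\sum_{i\in I,\,i\ge2}(\tau_ie_i^2+\omega_i)$ if $m\ge1$, and $\chi_I=0$ if $m=0$.

**Lemma 7.** *Let $I$ be a block of a $1$-schedule.*

1. *$I$ has order $p_0$, for a constant $p_0\in(1,2]$.*
2. *Suppose $e_n\le\bar e$ and $(p-1)\bar e<1$. There are $\chi,a_*>0$ such that $I$ has order $p$ whenever $\chi_I\le2\chi$ and either (c′) holds or $a_n\le a_*$. Constants here may depend on $p$ and $\bar e$.*

*Proof.* Put $F_n=\log(h_n/f_n)$, $F_0=0$ and $U_n=|v_n|(|v_n|+|z_n|)$. The definitions and (5) give
$$\log\psi_n=\tfrac12z_n^\top E_nz_n+F_n+O(1+U_n),$$
$$\log\rho_I=F_{n'}-F_n+\sum_{i\in I}(\log J_i+\log\lambda_i).\tag{15}$$
We first bound the terms other than the quadratic form, and then the quadratic form.

*Step 1: the remainder terms.* We claim that
$$\mathbb E_{\bar\pi}e^{k(H_n+U_n)}\le C_k\qquad\text{if }kt_n^\alpha\le c,\text{ or if (c′) holds},\tag{16}$$
$$\mathbb E_{\bar\pi}\prod_{i\in I}\lambda_i^k\le C_k\qquad\text{if }k(1+k)\chi_I\le c.\tag{17}$$
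By Hölder's inequality and $\mathbb E_QD^{1+c}\le C$, it suffices to prove these under $Q$.

By (4), $H_n+U_n$ is at most $Ct_n^\alpha$ times a deterministic convex combination of the variables $X(X+|z_i|)$. Jensen's inequality and Lemma 5 give (16). Under (c′) these variables equal $1+|z_i|$, so every $k$ is allowed.

For (17), put $m_i=\mathbb E_Q[\lambda_i^{2k}\mid x^i]$. Since $\mathbb E_Q\prod_I(\lambda_i^{2k}/m_i)=1$, Cauchy–Schwarz gives
$$\mathbb E_Q\prod_I\lambda_i^k\le\Big(\mathbb E_Q\prod_Im_i\Big)^{1/2}.$$
We have $\sum_I\Gamma_i\le C$. By (11), $|\Delta_i|^2\le C(\tau_ie_i^2+\omega_i)(X^2+|z_i|^2)$. Apply (12), Jensen's inequality and Lemma 5. If $m=0$, use $\sum|\Delta_i|^2\le C$ instead.

Next write $\Pi=\prod_{i\le n}J_i$, so that $e^{F_n}=\mathbb E_Q[\Pi\mid x^n]$. Jensen's inequality gives
$$e^{kF_n}\le\frac{\mathbb E_Q[\Pi^{1+k}\mid x^n]}{\mathbb E_Q[\Pi\mid x^n]}=\mathbb E_{\bar\pi}[\Pi^k\mid x^n]\qquad(k>0),$$
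$$e^{-kF_n}=\mathbb E_{\bar\pi}[\Pi^{-1}\mid x^n]^k\le\mathbb E_{\bar\pi}[\Pi^{-k}\mid x^n]\qquad(k\ge1).\tag{18}$$
Thus (16) controls these moments as well.

*Step 2: part 1.* Take $\beta=1$. Then $\mathbb E_{\bar\pi}\psi_n^{-1}=Z_n/\bar Z\le C$. In $\log(\psi_n\rho_I)$ the term $F_n$ cancels. Lemma 5 and Hölder's inequality give $\mathbb E_{\bar\pi}e^{c|z_n|^2}\le C$. Since $\chi_I\le C$, the bounds (16)–(18) yield (14) for a small constant $\beta'$.

*Step 3: the quadratic form.* We show that, for each $\kappa>0$,
$$\mathbb E_{\bar\pi}e^{(1-\kappa)|z_n|^2/2}\le C_\kappa\qquad\text{if (c′) holds or }a_n\le a_*(\kappa).\tag{19}$$
Under (c′) this follows from Lemma 5 and Hölder's inequality.

Under (c), let $l$ be the largest index with $a_l\le\sqrt{a_*}$. For small $a_*$ we have $n\le l<T$ and $a_l\ge\sqrt{a_*}/L$. By (4) and (9),
$$|z_n-G_{n,l}|^2\le C\sqrt{a_*}\,(X^2+|z_l|^2).$$
Any prescribed exponential moment of the right side is bounded under $\bar\pi$ once $a_*$ is small.

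Consider the law that follows $\bar\pi$ down to $x^l$ and $Q$ afterwards. Under it, $G_{n,l}$ is centered Gaussian with covariance at most $I$. Its density with respect to $\bar\pi$ is $D'=e^{F_l}/\prod_{i\le l}J_i$. For $s>1$ and $b>0$ with $sb<1$, Hölder's inequality gives
$$\mathbb E_{\bar\pi}e^{b|G_{n,l}|^2/2}\le(1-sb)^{-m/(2s)}\Big(\mathbb E_{\bar\pi}(D')^{-1/(s-1)}\Big)^{1-1/s}.$$
The last factor is bounded for small $a_*$, by (16) and (18). Now use
$$|z_n|^2\le(1+\kappa)|G_{n,l}|^2+(1+1/\kappa)|z_n-G_{n,l}|^2.$$
Since $(1-\kappa)(1+\kappa)<1$, one more application of Hölder's inequality proves (19).

*Step 4: part 2.* Recall that $e_n^-\le1-c$. Choose a constant $\kappa>0$ with $e_n^-+\kappa\le1$ and $2\kappa\le(p-1)^{-1}-\bar e$. Set $1/\beta=e_n^-+\kappa$, so that $1/\beta'\ge e_n^++\kappa$. Both exponents are at most $1/\kappa$, and
$$\beta e_n^-\le1-\kappa,\qquad\beta'e_n^+\le1-\kappa(p-1).$$
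Apply Hölder's inequality to (15), with an exponent close enough to one on the quadratic form that (19) applies. The other terms then need moments of a fixed finite order $k$. These are supplied by (16)–(18) once $\chi$ and $a_*$ are small. ∎

## D Proof of Theorem 2

We write the error as a martingale, bound its increments using (14), and then normalize.

**The martingale.** For $|\varphi|\le1$ put $\varphi_n(x)=\mathbb E_{\bar\pi}[\varphi(x^0)\mid x^n=x]$. Let $M_0(\varphi)=\bar\pi\varphi$. For $1\le j\le R+1$ let
$$M_j(\varphi)=\bar Z^{-1}\sum_kW_k\,(\psi_{n_j}\varphi_{n_j})(x_k^{n_j}).$$
This is evaluated before the $j$th resampling, and for $j=R+1$ we omit the factor $\ell_0$ from the final weights. Let $\mathcal F_j$ be the information available at that point.

On block $I_j$, the product of the incremental weights times $\psi_{n_{j+1}}$ equals $\psi_{n_j}\rho_{I_j}$. Given $\mathcal F_j$, the variable $M_{j+1}(\varphi)$ is therefore an average of $K$ independent copies of
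$$Y=\frac{\sum_kW_k}{\bar Z}\,\psi_{n_j}\,\rho_{I_j}\,\varphi_{n_{j+1}}.$$
Here the starting point is drawn from the weighted particles and then moved by the proposals. The conditional mean of $Y$ is $M_j(\varphi)$, so $(M_j(\varphi))_j$ is a martingale.

**Its increments.** Suppose $I_j$ has order $p$. Write $q=p-1$, $\psi=\psi_{n_j}$ and $\rho=\rho_{I_j}$. Let $\mu$ be the probability measure proportional to $\sum_kW_k\psi(x_k)\delta_{x_k}$. Then $\sum_kW_k/\bar Z=M_j(1)\,\mu(1/\psi)$, and so
$$\mathbb E[|Y|^p\mid\mathcal F_j]\le M_j(1)^p\,\mu(1/\psi)^q\,\mu\big(\mathbb E_{\bar\pi}[(\psi\rho)^q\mid x^{n_j}=\cdot\,]\big).$$
Put $G_1=\psi^{-\beta}$ and $G_2=\mathbb E_{\bar\pi}[(\psi\rho)^{\beta'}\mid x^{n_j}=\cdot\,]$. We have $\beta\ge1$, $\beta'\ge q$ and $q/\beta+q/\beta'=1$. By Jensen's and Young's inequalities, the product of the last two factors is at most
$$\mu(G_1)^{q/\beta}\mu(G_2)^{q/\beta'}\le\mu(G_1+G_2).$$
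This bound is linear in $\mu$. Hence (3) and (14) give
$$\mathbb E[M_j(1)\,\mu(G_1+G_2)]=\mathbb E_{\bar\pi}(G_1+G_2)(x^{n_j})\le C.$$
Applying (1) to the $K$ copies of $Y$ now yields
$$\mathbb E\big[|M_{j+1}(\varphi)-M_j(\varphi)|^p;\,M_j(1)\le2\big]\le CK^{-\min(p-1,\,p/2)}.\tag{20}$$

The initial increment is also an average of independent terms. Its moments are controlled by $\mathbb E_P(h_T/\bar Z)^p\le C\,\mathbb E_{\bar\pi}e^{qF_T}$. By (16) and (18), it satisfies (20) for $p=p_0$, decreasing $p_0$ if needed. Under (c′) it does so for every $p$.

**Summing the increments.** Let $j_*$ be the first $j$ with $M_j(1)>2$. By (1) and (20), the stopped error $M_{j_*\wedge(R+1)}(\varphi)-\bar\pi\varphi$ has norm at most $C\varrho$, as follows.

- In part 1, every block has order $p_0$. We use the $L^1$ norm and $\varrho=(RK^{1-p_0})^{1/p_0}$.
- In part 2, take $a_*^\alpha\le\chi$. Blocks with $a_{n_j}\le a_*$ then have $\chi_I\le2\chi$, so they have order $p$. Since $\eta_n=0$, the steps with $a_n>a_*$ have bounded total cost. The greedy schedule thus has a bounded number of other blocks, each of order $p_0$. Applying (1) to the two groups separately gives the $L^1$ bound with $\varrho=(RK^{1-p})^{1/p}+K^{-1+1/p_0}$.
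- In part 3, every block has order $p$. We use the $L^p$ norm and $\varrho=\sqrt{R/K}$.

We may assume $\varrho\le1$. Let $\mathcal B=\{j_*\le R\}$. Markov's inequality gives $\Pr(\mathcal B)\le C\varrho$, and $\Pr(\mathcal B)\le C\varrho^p$ in part 3.

**Normalizing.** Put $N(\varphi)=(\bar Z/Z)\,M_{j_*\wedge(R+1)}(\ell_0\varphi)$. Since $\ell_0\le L$ and $\bar Z/Z\le C$, this variable has mean $\pi\varphi$ and error at most $C\varrho$ in the same norm. Off $\mathcal B$,
$$\hat Z/Z=N(1),\qquad\mathbb P_K\varphi=N(\varphi)+(1-N(1))\,\mathbb P_K\varphi.\tag{21}$$
This proves the stated norm bounds for $\mathbb P_K\varphi-\pi\varphi$. Since $\mathbb E\hat Z=Z$,
$$\mathbb E|\hat Z/Z-1|=2\,\mathbb E(1-\hat Z/Z)_+\le2\,\mathbb E|N(1)-1|+2\Pr(\mathcal B)\le C\varrho.$$
Parts 1 and 2 follow.

For the bias in part 3, center $\varphi$ so that $\pi\varphi=0$. Then (21) gives
$$\mathbb E\,\mathbb P_K\varphi=\mathbb E[\mathbb P_K\varphi-N(\varphi);\mathcal B]+\mathbb E[(1-N(1))\mathbb P_K\varphi;\mathcal B^c].$$
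Both terms are $O(\varrho^2)$ by Cauchy–Schwarz. Finally, for $x\ge0$,
$$1+\tfrac12(x-1)-\tfrac12(x-1)^2\le\sqrt x\le2+(x-1)^2.$$
Therefore
$$\mathbb E\sqrt{\hat Z/Z}\ge\mathbb E\sqrt{N(1)}-\mathbb E\big[\sqrt{N(1)};\mathcal B\big]\ge1-C\varrho^2,$$
and $\mathcal H=2-2\,\mathbb E\sqrt{\hat Z/Z}\le C\varrho^2$. ∎

## E Proofs of the lower bounds

Let $\pi_n$ be the transition kernels of $\pi$, and put $\mathsf d_n(x)=\mathrm{TV}(\pi_n(\cdot\mid x),r_n(\cdot\mid x))$.

**Lemma 8.** *There are numbers $\kappa_n\ge0$ with $\pi(\mathsf d_n(x^n)\ge\kappa_n)\ge\frac12$ and $\sum_n\kappa_n^2\ge c\Gamma-C$.*

*Proof.* Since $\pi\le C\bar\pi$, Lemma 5 gives $\mathrm{KL}(\pi\|Q)\le C$ and $\pi(\mathcal A)\le C\,Q(\mathcal A)^c$ for every event $\mathcal A$. Put $\nu_n=\mathbb E_\pi\mathrm{TV}(\pi_n,Q_n)^2$. The chain rule and Pinsker's inequality give $\sum\nu_n\le C$.

Suppose $m\ge1$. Let $Q^0$ be the law of the Gaussian chain (8) with every $u_n$ set to zero and the same law of $z_T$. By the chain rule, convexity and (4),
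$$\mathrm{KL}\big(\mathrm{Law}_Q(z_{1:T})\,\|\,Q^0\big)\le C\sum_{n\ge2}\mathbb E_Q|u_n|^2/\tau_n\le C.$$
Under $Q^0$, each $z_n$ has covariance at least $cI$. For a unit vector $w$, the event $\mathcal A=\{|w\cdot z_n|\le s\}$ thus has $Q^0(\mathcal A)\le Cs$. The entropy inequality gives $Q(\mathcal A)\le C/\log(1/Q^0(\mathcal A))$. Hence $\pi(\mathcal A)\le1/8$ for a small constant $s$.

Choose $w$ to be an eigenvector of $E_n$ whose eigenvalue has the largest modulus. By Lemma 5 and Markov's inequality, with $\pi$-probability at least $1/2$ we have
$$|E_nz_n|\ge se_n/2,\qquad X+|z_n|\le C,\qquad\mathrm{TV}(\pi_n,Q_n)^2\le8\nu_n.$$
This also holds when $m=0$, where the first two conditions are trivial.

On this event, for $n\ge2$, we combine (11), (13) and $B_nB_n^\top\succeq c\tau_nI$ to obtain
$$\mathsf d_n\ge\kappa_n:=\big(c\sqrt{\Gamma_n}-C\sqrt{\omega_n+\nu_n}\big)_+.$$
Set $\kappa_1=0$ and sum, using $(a-b)_+^2\ge a^2/2-b^2$. ∎

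**Lemma 9.** *Let $\rho_1,\dots,\rho_K\ge0$ be independent with mean one, and put $\mathsf d_k=\frac12\mathbb E|\rho_k-1|$. For every probability vector $(p_k)$,*
$$1-\mathbb E\Big(\sum_kp_k\rho_k\Big)^{1/2}\ge\frac1{12K}\Big(\sum_kp_k\mathsf d_k\Big)^2.$$

*Proof.* Let $\sigma_k=\pm1$ record whether $\rho_k$ is above or below a median $m_k$. Break ties independently so that each $\sigma_k$ is uniform. Then $\mathbb E[\rho_k\mid\sigma_k]=1+\sigma_kb_k$, where $b_k=\mathbb E|\rho_k-m_k|$. Nonnegativity gives $b_k\le1$, and $|1-m_k|\le b_k$ gives $b_k\ge\mathsf d_k$.

Condition on the signs, apply Jensen's inequality, and use $\sqrt{1+x}\le1+x/2-x^2/12$ on $[-1,1]$. This shows that the left side is at least $\frac1{12}\sum p_k^2b_k^2$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 3.** Just before move $n$, and after any resampling, put
$$M_n=Z^{-1}\sum_kW_k\,\frac{p_\theta(y\mid x_k^n)}{g_n(x_k^n)},$$
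where $p_\theta(y\mid x^n)$ is the full conditional likelihood, including $\ell_0$. With $M_0=\hat Z/Z$, the sequence $M_T,\dots,M_0$ is a martingale of mean one.

Let $p_k$ be the share of particle $k$ in $M_n$, and let
$$\Phi_n=\sum_kp_k\mathbf 1\{\mathsf d_n(x_k^n)\ge\kappa_n\},$$
with $\Phi_n=0$ if $M_n=0$. By (3) and Lemma 8, $\mathbb E[M_n\Phi_n]\ge1/2$.

Move $n$ multiplies $M_n$ by $\sum_kp_k\rho_k$, where the $\rho_k$ are conditionally independent values of $d\pi_n/dr_n$. Resampling cannot increase the expected square root, by Jensen's inequality. Summing Lemma 9 over the moves gives
$$\frac{\mathcal H}2=1-\mathbb E\sqrt{M_0}\ge\frac1{12K}\sum_n\kappa_n^2\,\mathbb E\big[\sqrt{M_n}\,\Phi_n^2\big].$$

Suppose $\mathcal H\le1/400$. Then $\mathbb E|M_n-1|\le\mathbb E|M_0-1|\le2\sqrt{\mathcal H}\le0.1$, so $\mathbb E\Phi_n\ge0.4$. It follows that
$$\mathbb E\big[\sqrt{M_n}\,\Phi_n^2\big]\ge(\mathbb E\Phi_n)^2-\mathbb E|M_n-1|\ge0.06.$$
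In all cases, therefore, $\mathcal H\ge\min\{1/400,\ \sum_n\kappa_n^2/(100K)\}$. Lemma 8 completes the proof. ∎

**Proof of Proposition 4.** Here $\pi=\bar\pi$ and $\pi\varphi=0$. The last coordinate affects neither the weights nor the genealogy. Given these, the last coordinates of the final particles are jointly Gaussian and centered.

Particles with different initial ancestors have independent last coordinates. Particles with the same initial ancestor have correlation at least $1/2$, so the product of their signs has mean at least $1/3$. Let $P_i$ be the final normalized weight of the descendants of initial particle $i$. By symmetry,
$$K\,\mathbb E(\mathbb P_K\varphi)^2\ge\frac K3\,\mathbb E\sum_iP_i^2=\frac13\,\mathbb E(KP_1)^2.$$

For a fixed problem with integrable weights, the total weight at time $n_j$ converges in probability to $Z_{n_j}$, where $Z_0=Z$ [7]. The multinomial offspring counts of finitely many particles therefore converge to independent Poisson variables. By induction over the blocks, the family of particle 1 converges in law to the following branching process.

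- The root has weight $g_T(x^T)/Z_T$.
- At time $n_j$, an individual of weight $\varpi$ has a Poisson$(\varpi)$ number of children.
- Each child runs block $I_j$. Its weight is the product of its incremental weights times $Z_{n_j}/Z_{n_{j+1}}$.

Put $\tilde\psi_n=Z_n\psi_n/Z$, and let $Y_j$ be the sum of $\varpi\,\tilde\psi_{n_j}$ over the individuals at time $n_j$. Then $(Y_j)$ is a martingale, and $KP_1$ converges in law to $Y_{R+1}$.

The function $\tilde\psi_n$ is the density of the posterior marginal of $x^n$ with respect to the normalized twisted marginal. In particular $\mathbb E_\pi\log\tilde\psi_n\ge0$. The variance formula for a compound Poisson sum, Pinsker's inequality and Lemma 8 give
$$\mathbb E(Y_{j+1}-Y_j)^2=\mathbb E_\pi[\tilde\psi_{n_j}\rho_{I_j}]\ge1+\mathbb E_\pi\log\tilde\psi_{n_j}+\mathbb E_\pi\log\rho_{I_j}\ge1+\sum_{n\in I_j}\kappa_n^2.$$
By Fatou's lemma,
$$\liminf_{K\to\infty}\mathbb E(KP_1)^2\ge R+\sum_n\kappa_n^2\ge c(R+\Gamma).$$

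For the last claim, $\mathbb E_\pi[\rho_{I_j}\mid x^{n_j}]\ge1$, so it suffices to show that $\mathbb E_\pi\psi_n=\infty$. This expectation is a positive multiple of
$$\int\exp\Big\{\frac{(\gamma-2)(x-y)^2}{2a_n}-\frac{x^2}{2(2t_T-t_n)}\Big\}\,dx,$$
which diverges when $\gamma>2+a_n/t_T$. ∎
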